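\documentclass[a4paper,twoside,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{hyperref}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ind}{\mathbf{1}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title[Mixed HK dynamics in large populations]{Mixed Hegselmann-Krause Dynamics\\ \textemdash\ when stability is uniform in the population size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks

\begin{abstract}
In the mixed Hegselmann-Krause (HK) model, an agent moves part of the way toward the average of the opinions within distance $\epsilon$ of its own. The part it withholds is its degree of stubbornness. In the nondeterministic case, a random set of agents updates at each step. This model is known to be asymptotically stable when the stubbornness of the updating agents stays below a constant less than one, but the known bounds degenerate as the number $n$ of agents grows. We show that, in dimension at least two, this hypothesis is exactly what large populations need. Let the opinions start in a fixed ball of radius $R\geq2\epsilon$. Let the update sets be independent and identically distributed, containing each agent with probability bounded below. Let the updating agents choose their stubbornness, in any non-anticipating way, below a nondecreasing cap $\gamma_t$. If $\sup_t\gamma_t<1$, then the expected number of macroscopic changes of opinion is bounded independently of $n$, and in an infinite population almost every opinion travels a finite distance. If $\gamma_t\to1$, however slowly, both conclusions can fail. The positive half follows from a dimension-free estimate. If all expected step fractions lie between $p$ and $\kappa p$, then, for fixed $\kappa$ and $R/\epsilon$, the lengths of all edges at all times have expected sum $O(n^2\epsilon/p)$. In particular, for fixed $R/\epsilon$, all components of the asynchronous HK model have diameter at most $\delta$ after $O(n^3\epsilon/\delta)$ steps in expectation.
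\end{abstract}

\maketitle

\section{introduction}
The Hegselmann-Krause (HK) model \cite{hk} describes agents who listen only to opinions within a confidence bound $\epsilon>0$ of their own. In Li's mixed model \cite{mhk,nd}, which coincides with the inertial HK system of Chazelle and Wang \cite{cw}, each agent also decides at every step how much of its old opinion to keep. We are interested in what does not depend on the number of agents, so we let the population be any probability space $(I,\mathscr{I},\mu)$. The model is
\begin{equation}\label{mHK}
x_i(t+1)=\alpha_i(t)x_i(t)+\frac{1-\alpha_i(t)}{\mu(N_i(t))}\int_{N_i(t)}x_j(t)\,\mu(dj),
\end{equation}
where
$$\begin{array}{rcl}
x_i(t)&\in&\mathbf{R}^d\hbox{ is the opinion of agent $i$},\vspace{3pt}\\
N_i(t)&=&\{j\in I:\norm{x_i(t)-x_j(t)}\leq\epsilon\}\hbox{ is its set of neighbors},\vspace{3pt}\\
\alpha_i(t)&\in&[0,1]\hbox{ is its degree of stubbornness}.
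\end{array}$$
The norm is Euclidean, and we assume throughout that $\norm{x_i(0)}\leq R$ for all $i$. The agents with $\mu(N_i(t))=0$ form a null set and are left in place. A \emph{population of $n$ agents} means $I=[n]=\{1,\ldots,n\}$ with the uniform measure. For such a population, \eqref{mHK} is
\begin{itemize}
\item the synchronous HK model if all $\alpha_i(t)$ vanish, and
\item the asynchronous HK model if, at each step, $\alpha_i(t)=0$ for one uniformly chosen agent and $\alpha_i(t)=1$ for the rest.
\end{itemize}
The past is described by a filtration $(\mathscr{F}_t)$, with $x(t)$ measurable for $\mathscr{F}_t\otimes\mathscr{I}$ and $\alpha(t)$ measurable for $\mathscr{F}_{t+1}\otimes\mathscr{I}$. The \emph{update set} is $U_t=\{i:\alpha_i(t)<1\}$.

\begin{definition}
Let $q>0$, and let $(\gamma_t)$ be a nondecreasing sequence in $[0,1)$. The model is \emph{$(q,\gamma_t)$-admissible} if the $U_t$ are identically distributed, $U_t$ is independent of $\mathscr{F}_t$, $P(i\in U_t)\geq q$ for all $i$, and $\alpha_i(t)\leq\gamma_t$ for all $i\in U_t$.
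\end{definition}

Subject to the cap, the stubbornness may depend on $U_t$ and on the whole past. It may even be chosen by an adversary.

\begin{definition}
For $n$ agents, the \emph{profile} $\mathscr{G}(t)$ is the graph joining neighbors at time $t$. A component is \emph{$\delta$-trivial} if its opinions form a set of diameter at most $\delta$. The first time at which all components are $\delta$-trivial is denoted by $\tau_\delta$.
\end{definition}

Our starting point is the following result.

\begin{theorem}[\cite{nd}]\label{old}
Consider $n$ agents whose update sets are independent and identically distributed, with a support containing a partition $K_1,\ldots,K_s$ of $[n]$. If $\alpha_i(t)\leq\gamma<1$ for all $i\in U_t$, then all opinions converge almost surely, and
$$E(\tau_\delta)\leq\frac{n^{10}}{8(1-\gamma)^2\min_jP(U_0=K_j)}\Big(\frac{\epsilon}{\delta}\Big)^2.$$
\end{theorem}

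For the asynchronous model, almost sure convergence goes back to Touri and Langbort \cite{tl}, and a polynomial time bound to Etesami and Ba\c{s}ar \cite{eb}. The best time bound known to us is the following.

\begin{theorem}[\cite{ber}]\label{oldtwo}
In the asynchronous HK model, the expected number of steps until all edges have length at most $\delta$ is $O(n^3(n^2+(\epsilon/\delta)^2))$.
\end{theorem}

Neither theorem says whether a large society settles down. Both leave room for a fixed fraction of the agents to change their minds more and more often as $n$ grows. One cannot ask for a settling time independent of $n$, because a single agent between two large groups may draw them together arbitrarily slowly \cite{bht}. What can be asked for is a bound on the number of large changes.

\begin{definition}
The number of \emph{$\delta$-swings} is the supremum of the $m$ for which there are times $t_0<\cdots<t_m$ with
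$$\int\norm{x_i(t_k)-x_i(t_{k-1})}\,\mu(di)\geq\delta\quad\hbox{for }k=1,\ldots,m.$$
\end{definition}

The existing tools do not bound this number uniformly in $n$. The energy bound of \cite{cw} controls only the squares of the steps. Chazelle's total $1$-energy \cite{ch}, the sum of all edge lengths over all times, does control the steps themselves, but for general bidirectional systems it can be exponential in $n$. For a continuum of agents, Blondel, Hendrickx and Tsitsiklis \cite{bht} obtain partial convergence in the synchronous case. Hendrickx and Olshevsky \cite{ho} prove convergence in continuous time for symmetric weights, using that every convex function of the opinions decreases on average. Unequal and changing stubbornness destroys this symmetry, even inside a single cluster, and it is the subject of this paper.

\section{main results}
\begin{theorem}\label{T1}
Fix $d\geq2$, $R\geq2\epsilon$, $0<q\leq1/2$ and a nondecreasing sequence $(\gamma_t)$ in $[0,1)$. The following are equivalent.
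\begin{enumerate}
\item[(a)] $\sup_t\gamma_t<1$.
\item[(b)] For every $\delta>0$, the expected number of $\delta$-swings is bounded over all $n$ and all $(q,\gamma_t)$-admissible models with $n$ agents.
\item[(c)] In every $(q,\gamma_t)$-admissible model, on any population, almost surely $x_i(t)$ converges for $\mu$-almost every $i$.
\end{enumerate}
Moreover, (a) implies (b) and (c) for all $d\geq1$, $R>0$ and $q>0$.
\end{theorem}

So the bound on stubbornness in Theorem \ref{old} is exactly the condition for stability uniform in the population, and no rate of approach to $1$ is slow enough. The counterexample has one common confidence bound, unlike the nonconvergent heterogeneous systems of \cite{et}.

The positive half needs neither independence nor a lower bound on the steps. It needs only that no agent is, in expectation, much more mobile than another.

\begin{definition}
For $\kappa\geq1$, the model is \emph{$\kappa$-comparable} with rates $(p_t)$ if $p_t\geq0$ is $\mathscr{F}_t$-measurable and
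$$p_t\leq E\big(1-\alpha_i(t)\,\big|\,\mathscr{F}_t\big)\leq\kappa p_t\quad\hbox{for all $i$ and $t$.}$$
\end{definition}

\begin{theorem}\label{T2}
Every $\kappa$-comparable model satisfies
$$E\sum_{t\geq0}p_t\int_I\int_{N_i(t)}\norm{x_i(t)-x_j(t)}\,\mu(dj)\,\mu(di)\leq C\epsilon,$$
where $C$ depends only on $R/\epsilon$ and $\kappa$.
\end{theorem}

The constant depends neither on the population nor on the dimension. For $n$ agents and $p_t=p$, the expected total $1$-energy is thus at most $Cn^2\epsilon/p$. The order $n^2$ cannot be lowered, as two equal groups at distance $\epsilon$ show.

\begin{corollary}\label{C1}
Consider a $(q,\gamma)$-admissible model with $n$ agents, a constant cap $\gamma<1$, and $P(i\in U_t)\leq q'$ for all $i$. Then
$$E(\tau_\delta)\leq\frac{Cn^2}{q(1-\gamma)}\cdot\frac{\epsilon}{\delta},$$
where $C$ depends only on $R/\epsilon$ and $q'/(q(1-\gamma))$. For the asynchronous HK model, $E(\tau_\delta)\leq Cn^3\epsilon/\delta$ with $C$ depending only on $R/\epsilon$.
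\end{corollary}

When these parameters are fixed, as for the asynchronous model on $[0,1]$ with a given $\epsilon$, this improves Theorems \ref{old} and \ref{oldtwo} in both $n$ and $\delta$. Those two theorems do not restrict $R$.

\begin{theorem}\label{T3}
In every $\kappa$-comparable model the following hold.
\begin{enumerate}
\item[(i)] The expected number of $\delta$-swings is at most $C(\epsilon/\delta)^2$, where $C$ depends only on $d$, $R/\epsilon$ and $\kappa$.
\item[(ii)] Almost surely, $\sum_t\norm{x_i(t+1)-x_i(t)}<\infty$ for $\mu$-almost every $i$.
\item[(iii)] Almost surely on $\{\sum_tp_t=\infty\}$, the distribution of the limit opinions is carried by finitely many points at mutual distances at least $\epsilon$.
\end{enumerate}
\end{theorem}

In words, almost every agent travels a finite distance and, if updating does not die out, ends in one of finitely many clusters.

\section{the mixed model}
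The proof of Theorem \ref{T2} builds a supermartingale from two ingredients. Inside a cluster, changing stubbornness can push the mean opinion in either direction. We therefore replace the mean by an \emph{upper mean}, which cannot rise in expectation but still responds to every agent. Between clusters, we use the weight $e^{K\norm{x}^2}$, so that the gain at the outer end of a long edge outweighs the loss at the inner end, whichever is more stubborn. The first ingredient is modelled on the distorted expectations of risk theory \cite{wang}. The second is a geometric relative of the geometrically weighted sums of sorted opinions in \cite{ht,tl}.

Rescale so that $\epsilon=1$, and assume without loss of generality that $R\geq1$. All opinions stay in the ball of radius $R$. Unless stated otherwise, $C$ is a constant depending only on $R$ and $\kappa$, which may change from line to line.

Lemmas \ref{L1}--\ref{L6} concern one step. In them we condition on $\mathscr{F}_t$, hold the configuration fixed, drop $t$, and mark time $t+1$ by a prime. Thus $\lambda_i=1-\alpha_i$ is random, with $p\leq E\lambda_i\leq\kappa p$. Write $di$ for $\mu(di)$, and $\iint_\sim$ for the integral over ordered pairs of neighbors $i\sim j$. Put
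\begin{gather*}
r_{ij}=\norm{x_i-x_j},\qquad D_i=\mu(N_i),\qquad v_i=\frac1{D_i}\int_{N_i}(x_j-x_i)\,dj,\qquad\Delta_i=\lambda_iv_i,\\
a_i=\int_{N_i}r_{ij}^2\,dj,\qquad A=\int a_i\,di,\qquad L=\iint_\sim r_{ij},\qquad Z=\iint r_{ij}^2\wedge1.
\end{gather*}
Then $x_i'=x_i+\Delta_i$ and $\norm{v_i}\leq1$. The first lemma is the known energy inequality \cite{cw,mhk}, with the terms we need retained.

\begin{lemma}\label{L1}
We have $Z-Z'\geq Q+\iint_{i\not\sim j}(1-r_{ij}'^2)^+$, where
$$Q=4\int D_i\lambda_i(1-\lambda_i)\norm{v_i}^2\,di+\iint_\sim\norm{\Delta_i+\Delta_j}^2.$$
\end{lemma}
\begin{proof}
Non-neighbors contribute the last term. Neighbors contribute at least
$$\iint_\sim(r_{ij}^2-r_{ij}'^2)=4\int D_i\,v_i\cdot\Delta_i\,di-\iint_\sim\norm{\Delta_i-\Delta_j}^2,$$
which equals $Q$ by the parallelogram law.
\end{proof}

\begin{lemma}\label{L2}
We have $\int D_i\lambda_i\norm{v_i}^2\,di\leq CQ$.
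\end{lemma}
\begin{proof}
Let $f_i=\norm{\Delta_i}$ and $X=\int D_if_i^2\,di$. Since $\lambda=\lambda^2+\lambda(1-\lambda)$, it suffices to show $X\leq CQ$. Consider the measure $d\omega=\ind\{i\sim j\sim k\}D_j^{-1}\,di\,dj\,dk$. It is symmetric in $i$ and $k$, and its marginals on $(i,j)$ and $(j,k)$ are the measure $\iint_\sim$. In $L^2(\omega)$, the function $f_i$ has norm $\sqrt X$. The functions $\Delta_i+\Delta_j$ and $f_i-f_j$ have norm at most $\sqrt Q$, and $f_i-f_k$ has norm at most $2\sqrt Q$.

We first bound $J=\int f_i^2r_{ik}^2\,d\omega$. Using $r_{ik}^2=\norm{x_k}^2-\norm{x_i}^2-2x_i\cdot(x_k-x_i)$,
$$J=\int(f_k^2-f_i^2)\norm{x_i}^2\,d\omega-2\iint_\sim f_i^2\,x_i\cdot(v_i+v_j).$$
The first term is at most $4R^2\sqrt{XQ}$. For the second, put $b_i=\lambda_i(1-\lambda_i)\norm{v_i}$. From $v_i=\Delta_i+(1-\lambda_i)v_i$ and $f_i\leq\lambda_i$ we get
$$f_i\norm{v_i+v_j}\leq\norm{\Delta_i+\Delta_j}+b_i+|f_i-f_j|+b_j.$$
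The right side has norm at most $3\sqrt Q$. Hence $J\leq(4R^2+6R)\sqrt{XQ}$.

Now let $G=\{D_i\leq D_j\}$. By symmetry,
$$X\leq\int_G(f_i^2+f_j^2)\,d\omega\leq3\int_Gf_i^2\,d\omega+2Q.$$
The triples in $G$ with $i\not\sim k$ contribute at most $J$ to the last integral. For those with $i\sim k$, write
$$2\Delta_i=(\Delta_i+\Delta_j)-(\Delta_j+\Delta_k)+(\Delta_i+\Delta_k).$$
The $(i,k)$-marginal of $\omega$ restricted to $G$ has density at most $\int_{N_i}D_i^{-1}dj=1$, so these triples contribute at most $9Q/4$. Thus $X\leq3J+9Q\leq C\sqrt{XQ}+9Q$, and $X\leq CQ$.
\end{proof}

Let $\mathcal{E}=E(Z-Z')$. Lemmas \ref{L1} and \ref{L2} and the Cauchy--Schwarz inequality give
\begin{gather}
p\int D_i\norm{v_i}^2\,di\leq E\int D_i\lambda_i\norm{v_i}^2\,di\leq C\mathcal{E},\label{diss}\\
p\int b_i\norm{v_i}\,di\leq C\Big(p\,\mathcal{E}\int b_i\,di\Big)^{1/2}\quad\hbox{whenever }0\leq b_i\leq D_i.\label{cs}
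\end{gather}

\begin{definition}
Let $\Lambda=16\kappa^3$. For a probability measure $\nu\ll\mu$ and a bounded measurable $g:I\to\mathbf{R}$, put $\bar g=\int g\,d\nu$ and $F(u)=\nu(g>u)$. The \emph{upper mean} of $g$ is
$$W(\nu,g)=\bar g+\int_{\bar g}^\infty\big(1-e^{-\Lambda F(u)}\big)\,du.$$
\end{definition}

It is the expected maximum of $\bar g$ and a Poisson sample of values of $g$ with intensity $\Lambda\nu$. Set
$$M=30e^{\Lambda},\qquad\phi(h)=Mh^+-M^{-1}h^-.$$
The function $\phi$ is nondecreasing, convex and positively homogeneous.

\begin{lemma}\label{L3}
The upper mean has the following properties.
\begin{enumerate}
\item[(i)] If $h\geq0$, then $e^{-\Lambda}\int h\,d\nu\leq W(\nu,g+h)-W(\nu,g)\leq(1+\Lambda)\int h\,d\nu$.
\item[(ii)] $|W(\nu,g)|\leq M\int|g|\,d\nu$ and $|W(\nu,g)-W(\tilde\nu,g)|\leq M\int|g|\,d|\nu-\tilde\nu|$.
\item[(iii)] If $\nu$, $g$ and the bounded function $h$ are nonrandom, then
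$$E\,W\big(\nu,g+\lambda(\bar g-g+h)\big)\leq W(\nu,g)-\frac pM\int|g-\bar g|\,d\nu+p\int\phi(h)\,d\nu.$$
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\tilde F\geq F$ be the tail function of $g+h$, and let $s=\int(g+h)\,d\nu$. The difference equals
$$\int_{\bar g}^se^{-\Lambda F}\,du+\int_s^\infty\big(e^{-\Lambda F}-e^{-\Lambda\tilde F}\big)\,du.$$
Since $s-\bar g=\int_{\mathbf{R}}(\tilde F-F)\,du=\int h\,d\nu$, both bounds follow.

(ii) The first bound follows from (i) and $W(\nu,0)=0$. For the second, the expression $s+\int_s^\infty(1-e^{-\Lambda F})\,du$ is nondecreasing and $1$-Lipschitz in $s$, and $\Lambda$-Lipschitz in $F$ for the $L^1$ distance. On replacing $\nu$ by $\tilde\nu$, the change in $\bar g$ and the $L^1$ change in $F$ are each at most $\int|g|\,d|\nu-\tilde\nu|$.

(iii) By (i), adding $\lambda h$ raises the expectation by at most
$$\kappa p(1+\Lambda)\int h^+d\nu-pe^{-\Lambda}\int h^-d\nu\leq p\int\phi(h)\,d\nu.$$
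So we may take $h=0$. As $W$ commutes with adding constants, we may also take $\bar g=0$ and $b=\int g^+d\nu=\int g^-d\nu>0$. Let $\hat g=(1-\lambda)g$, with tail function $\hat F$, and let $s=(\int\hat g\,d\nu)^+$. The function
$$H(u)=\int_0^{u^+}e^{-\Lambda F(z)}\,dz$$
is convex and nondecreasing, with $H(0)=0$. Put
$$\eta=\int H(g)\,d\nu,\qquad y=\frac{H(g)}\eta,\qquad\sigma=\frac{H(s)}\eta,\qquad Y=\int\lambda(y-\sigma)^+d\nu.$$
By the monotonicity noted in (ii), $W(\nu,\hat g)\leq s+\int_s^\infty(1-e^{-\Lambda\hat F})\,du$. Therefore
\begin{align*}
W(\nu,\hat g)-W(\nu,g)&\leq H(s)-\Lambda\int_s^\infty e^{-\Lambda F}(F-\hat F)\,du\\
&=H(s)-\Lambda\int\big[(H(g)-H(s))^+-(H(\hat g)-H(s))^+\big]\,d\nu\\
&\leq\eta(\sigma-\Lambda Y),
\end{align*}
where the last step uses $H(\hat g)\leq(1-\lambda)H(g)$.

We have both $s\leq\int\lambda g^-d\nu$ and $s\leq\int(1-\lambda)g^+d\nu$. Convexity of $H$, which also gives $H(b)\leq\eta$, turns these into
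$$\sigma\leq\frac1b\int\lambda g^-d\nu\quad\hbox{and}\quad\sigma\leq1-\int\lambda y\,d\nu.$$
In particular $0\leq\sigma\leq1$ and $E\sigma\leq\kappa p$.

Let $\ell=\int\lambda\,d\nu$ and $X=\int\lambda|y-1|\,d\nu$. Since $\int y\,d\nu=1$ and $\sigma\leq1$,
$$EY\geq p\int(y-1)^+d\nu=\frac p2\int|y-1|\,d\nu\geq\frac{EX}{2\kappa}.$$
Also $Y\geq\ell(1-\sigma)-X$ and $1-\sigma\geq\ell-X$, so $\ell^2\leq Y+2X$. Consequently
$$\ell=\ell(1-\sigma)+\ell\sigma\leq Y+X+\frac{\kappa\ell^2}2+\frac\sigma{2\kappa}\leq\frac{3\kappa}2(Y+2X)+\frac\sigma{2\kappa}.$$
Taking expectations gives $p\leq\frac{15}2\kappa^2EY+\frac p2$, that is, $EY\geq p/(15\kappa^2)$. Hence $E(\sigma-\Lambda Y)\leq-p/15$. Finally, $\eta\geq e^{-\Lambda}b=\frac12e^{-\Lambda}\int|g|\,d\nu$, which gives (iii).
\end{proof}

Clusters can form and dissolve, so we take upper means over a soft window around each agent.

\begin{definition}
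Let $\psi_{ij}=\min\{1,(2-8r_{ij})^+\}$ and $w_i=\int\psi_{ij}\,dj$. The \emph{window} of agent $i$ is the probability measure $\nu_i(dj)=\psi_{ij}\,dj/w_i$.
\end{definition}

Thus $\psi_{ij}=1$ if $r_{ij}\leq1/8$, and $\psi_{ij}=0$ if $r_{ij}\geq1/4$. Moreover $0<w_i\leq D_i$ for almost every $i$. The total mass of $w_i|\nu_i'-\nu_i|$ is at most $2\int|\psi_{ij}'-\psi_{ij}|\,dj$. So Lemma \ref{L3}(ii) gives
\begin{equation}\label{window}
|w_i'W(\nu_i',g)-w_iW(\nu_i,g)|\leq3M\sup|g|\int|\psi_{ij}'-\psi_{ij}|\,dj.
\end{equation}

\begin{lemma}\label{L4}
We have $E\iint|\psi_{ij}'-\psi_{ij}|\leq C(\sqrt{pA\mathcal{E}}+\mathcal{E})$.
\end{lemma}
\begin{proof}
If $i\not\sim j$, then $\psi_{ij}=0$ and $\psi_{ij}'\leq2(1-r_{ij}'^2)^+$, so Lemma \ref{L1} applies. If $i\sim j$, put $e=\norm{\Delta_i}+\norm{\Delta_j}$. The change in $\psi_{ij}$ is at most $8e$, and it vanishes unless $r_{ij}+e>1/8$. It is therefore at most $64e(r_{ij}+e)$. By \eqref{diss}, we have $E\iint_\sim e^2\leq C\mathcal{E}$ and
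$$E\iint_\sim e\,r_{ij}\leq2\kappa p\iint_\sim\norm{v_i}r_{ij}\leq C\sqrt{pA\mathcal{E}}.\qedhere$$
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{L5}
Let $K=3\cdot10^4M^2$, $g_j=e^{K\norm{x_j}^2}$ and $\Psi=\int w_iW(\nu_i,g)\,di$. Then $|\Psi|\leq C$ and
$$E\Psi'\leq\Psi-\tfrac18pA+C\mathcal{E}.$$
\end{lemma}
\begin{proof}
The bound on $|\Psi|$ follows from Lemma \ref{L3}(ii). Put
$$e_{jk}=2Kg_j\,x_j\cdot(x_k-x_j),\qquad u_j=2Kg_j\,x_j\cdot v_j=\frac1{D_j}\int_{N_j}e_{jk}\,dk.$$
On the ball of radius $R$, the Hessian of $e^{K\norm{x}^2}$ has all its eigenvalues in $[2K,C]$. Together with $2x_j\cdot(x_j-x_k)=\norm{x_j}^2-\norm{x_k}^2+r_{jk}^2$, this gives
\begin{align}
e_{jk}&\leq g_k-g_j-Kr_{jk}^2,\label{conv}\\
e_{jk}&\leq-Kg_jr_{jk}^2\quad\hbox{if }\norm{x_j}\geq\norm{x_k},\label{outer}\\
g_j'&\leq g_j+\lambda_ju_j+C\lambda_j\norm{v_j}^2,\qquad|u_j|\leq C\norm{v_j}.\label{taylor}
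\end{align}
Let $0<\theta\leq1/400$, to be fixed in Step 3 in terms of $R$ and $\kappa$. Call a quantity \emph{negligible} if its absolute value is at most $C_\theta(\sqrt{pA\mathcal{E}}+\mathcal{E})$, where $C_\theta$ may also depend on $\theta$.

\smallskip\noindent\emph{Step 1: the clusters.}
Call $i$ \emph{tight} if $D_i>0$ and $a_i\leq\theta^2D_i$. For a tight agent, the set $O_i=\{j:r_{ij}\leq2\theta\}$ has measure at least $\frac34D_i$, by Markov's inequality. Two tight agents $i$ and $k$ cannot satisfy $4\theta<r_{ik}\leq1/2$, since $O_i$ and $O_k$ would then be disjoint subsets of $N_i\cap N_k$. So the tight agents split into finitely many classes of diameter at most $4\theta$, and agents in different classes are more than $1/2$ apart.

In each class $T$ choose an agent $c=c(T)$, and let $B_T=\{j:r_{cj}\leq1/20\}$. These sets are disjoint. Call $T$ \emph{large} if $\mu(T)\geq D_c/2$. Let $\mathcal{T}$ be the union of the large classes, and $\mathcal{B}$ the union of their sets $B_T$. We claim that
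\begin{equation}\label{loose}
\int_{I\setminus\mathcal{T}}D_i\,di\leq7\theta^{-2}A.
\end{equation}
The agents that are not tight contribute at most $\theta^{-2}A$. Suppose $T$ is not large. For $i\in T$ we have $O_i\subset N_c$, so $D_i\leq\frac43D_c$. The set $B_T\setminus T$ has measure at least $D_c/4$. Its members $j$ are not tight and satisfy $D_j\geq\mu(T)$. Hence $\int_TD_i\,di\leq\frac{16}3\int_{B_T\setminus T}D_j\,dj$, and \eqref{loose} follows.

Now let $T$ be large, $i\in T$ and $j\in B_T$. Then $r_{ij}\leq0.06$, so $\psi_{ij}=1$. The window of $i$ lies in $N_c\cap N_j$ and contains no tight agent of another class. Also $\psi_{ik}=1$ whenever $r_{jk}\leq1/16$. Therefore
\begin{equation}\label{mass}
s_T:=\int_T\frac{di}{w_i}\in\Big[\frac12,1\Big],\qquad0\leq D_j-w_i\leq\min\{D_j,256a_j\}.
\end{equation}

\smallskip\noindent\emph{Step 2: reduction to an integral over edges.}
By \eqref{window} and Lemma \ref{L4}, $E\Psi'-\Psi$ differs negligibly from
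$$E\int w_i\big[W(\nu_i,g')-W(\nu_i,g)\big]\,di.$$
By Lemma \ref{L3}(i), the agents $i\notin\mathcal{T}$ contribute at most $Cp\int b_j\norm{v_j}\,dj$, where $b_j=\int_{I\setminus\mathcal{T}}\psi_{ij}\,di\leq D_j$. This is negligible by \eqref{cs} and \eqref{loose}.

For $i$ in a large class $T$, put $\bar g_i=\int g\,d\nu_i$ and
$$\tilde u_{ij}=\frac{D_ju_j}{w_i}\ind\{j\in B_T\},\qquad h_{ij}=\tilde u_{ij}+g_j-\bar g_i.$$
By \eqref{taylor},
$$g_j'\leq g_j+\lambda_j(\bar g_i-g_j+h_{ij})+\lambda_j\big(|u_j-\tilde u_{ij}|+C\norm{v_j}^2\big).$$
The last term has a negligible effect. Indeed, its quadratic part is covered by \eqref{diss}, and \eqref{mass} gives
$$\int_{\mathcal{T}}\psi_{ij}|u_j-\tilde u_{ij}|\,di\leq C\norm{v_j}\big(\min\{D_j,256a_j\}+D_j\ind\{j\notin\mathcal{T}\}\big),$$
to which \eqref{cs} and \eqref{loose} apply. So by Lemma \ref{L3}(i) and (iii), up to a negligible error,
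$$E\Psi'-\Psi\leq p\int_{\mathcal{T}}\int\psi_{ij}\phi(h_{ij})\,dj\,di.$$

If $j\notin B_T$, then $\phi(h_{ij})\leq Mg_j$. If $j\in B_T$, then
$$w_ih_{ij}=\int_{N_j}\big[e_{jk}+\psi_{ik}(g_j-g_k)\big]\,dk.$$
The integrand is at most $-Kr_{jk}^2$ for $k\in B_T$, by \eqref{conv}, and at most $e_{jk}+g_j$ otherwise. Apply $\phi$, move it inside the integral by sublinearity, and integrate over $i\in T$. Finally, add the quantity
$$p\int_{I\setminus\mathcal{B}}\int_{N_j}e_{jk}\,dk\,dj=p\int_{I\setminus\mathcal{B}}D_ju_j\,dj,$$
which is negligible by \eqref{cs} and \eqref{loose}. Up to a negligible error we obtain $E\Psi'-\Psi\leq p\iint_\sim\Gamma_{jk}$, where, with $T$ ranging over the large classes,
$$\Gamma_{jk}=\begin{cases}
-Kr_{jk}^2/(2M)&\hbox{if }j,k\in B_T,\\
s_T\,\phi(e_{jk}+g_j)+Mg_k&\hbox{if }j\in B_T,\ k\notin B_T,\\
e_{jk}&\hbox{if }j\notin\mathcal{B}.
\end{cases}$$
Here $Mg_k$ accounts for the agents outside $B_T$ in the windows of $T$.

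\smallskip\noindent\emph{Step 3: pairing the two ends of an edge.}
We show that
\begin{equation}\label{pair}
\Gamma_{jk}+\Gamma_{kj}\leq-r_{jk}^2
\end{equation}
outside a small set of edges. This is clear if $j$ and $k$ lie in the same $B_T$. It follows from \eqref{conv} if both lie outside $\mathcal{B}$.

In the remaining cases, suppose first that $r_{jk}\geq1/50$, and name the ends so that $\norm{x_j}\geq\norm{x_k}$. Then $g_j\geq g_k\geq1$. By \eqref{outer}, $e_{jk}\leq-12M^2g_j$, so $\Gamma_{jk}\leq-4Mg_j$. By \eqref{conv}, $e_{kj}+g_k\leq g_j$, so $\Gamma_{kj}\leq2Mg_j$. Thus \eqref{pair} holds.

Suppose next that $r_{jk}<1/50$. Then one end lies in some $B_T$ and the other does not, so both lie in $S_T=\{l:0.03\leq r_{cl}\leq0.07\}$. Since $c$ is tight and $T$ is large, $\mu(S_T)\leq C\theta^2\mu(T)$. Every agent of $S_T$ is a neighbor of every agent of $T$, at distance at least $0.02$, so $\mu(S_T)\mu(T)\leq C\int_Ta_i\,di$. These edges therefore have total measure at most $\sum_T\mu(S_T)^2\leq C\theta^2A$. On them $|\Gamma_{jk}|\leq C$. None of these constants depends on $\theta$, so we can fix $\theta$ with
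$$\iint_\sim\Gamma_{jk}\leq-\tfrac12A+C\theta^2A\leq-\tfrac14A.$$
The negligible errors add up to at most $C(\sqrt{pA\mathcal{E}}+\mathcal{E})\leq\frac18pA+C\mathcal{E}$, which completes the proof.
\end{proof}

Lemma \ref{L5} controls the squared lengths of the edges. The strict decrease in Lemma \ref{L3}(iii) upgrades this to the lengths. Let $\xi$ be an isotropic Gaussian vector in $\mathbf{R}^d$, scaled so that $E_\xi|\xi\cdot z|=\norm{z}$ for all $z$.

\begin{lemma}\label{L6}
Let $\Phi=\int w_i\,E_\xi W(\nu_i,\xi\cdot x)\,di$. Then $|\Phi|\leq C$ and
$$E\Phi'\leq\Phi-\frac{pL}{2M}+C(pA+\mathcal{E}).$$
\end{lemma}
\begin{proof}
Averaging Lemma \ref{L3}(ii) over $\xi$ gives $|\Phi|\leq MR$. It also gives \eqref{window} for $E_\xi W(\cdot,\xi\cdot x')$, with $R$ in place of $\sup|g|$. Put $\bar x_i=\int x\,d\nu_i$ and $h_{ij}=x_j+v_j-\bar x_i$, so that $x_j'=x_j+\lambda_j(\bar x_i-x_j+h_{ij})$. Lemma \ref{L3}(iii), averaged over $\xi$, and Lemma \ref{L4} give
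$$E\Phi'-\Phi\leq-\frac pM\iint\psi_{ij}\norm{x_j-\bar x_i}+pM\iint\psi_{ij}\norm{h_{ij}}+C(pA+\mathcal{E}).$$
If $r_{ij}\leq1/16$, then
$$h_{ij}=\frac1{D_j}\int_{N_j}(1-\psi_{ik})(x_k-\bar x_i)\,dk.$$
The integrand has norm at most $2$ and vanishes for $r_{jk}\leq1/16$, so $\norm{h_{ij}}\leq512a_j/D_j$. If $1/16<r_{ij}\leq1/4$, then $\norm{h_{ij}}\leq2\leq512r_{ij}^2$. Hence $\iint\psi_{ij}\norm{h_{ij}}\leq CA$.

For $r_{ij}\leq1/16$, the identity $\bar x_j-\bar x_i=h_{ii}-h_{ji}$ gives
$$r_{ij}\leq\norm{x_j-\bar x_i}+\norm{x_i-\bar x_j}+1024a_i/D_i.$$
For longer edges, $r_{ij}\leq16r_{ij}^2$. So $L\leq2\iint\psi_{ij}\norm{x_j-\bar x_i}+CA$, and the lemma follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T2}]
Since $0\leq Z\leq1$, we have $E\sum_t\mathcal{E}(t)\leq1$. Summing Lemma \ref{L5} over time gives $E\sum_tp_tA(t)\leq C$. Summing Lemma \ref{L6} then gives $E\sum_tp_tL(t)\leq C$.
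\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{C1}]
The model is $\kappa$-comparable with $p_t=p=q(1-\gamma)$ and $\kappa=q'/p$. If $t<\tau_\delta$, some path in $\mathscr{G}(t)$ joins two opinions more than $\delta$ apart, so $L(t)\geq\delta/n^2$. Theorem \ref{T2} gives $p\delta n^{-2}E(\tau_\delta)\leq C$. In the asynchronous model, $q=q'=1/n$ and $\gamma=0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T3}]
Let
$$\beta_i(t)=w_i(t)\norm{\Delta_i(t)}+\int|\psi_{ij}(t+1)-\psi_{ij}(t)|\,dj.$$
Since $w_i\norm{v_i}\leq\int_{N_i}r_{ij}\,dj$, Lemma \ref{L4} and the bounds in the proof of Theorem \ref{T2} give
\begin{equation}\label{beta}
E\sum_t\int\beta_i(t)\,di\leq C.
\end{equation}
Partition the ball of radius $R$ into $N=N(d,R)$ Borel sets of diameter at most $1/8$. Each $w_i(t)$ is at least the measure of the agents whose opinions lie in the same set as $x_i(t)$. So $\int w_i(t)^{-1}di\leq N$ for all $t$.

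(i) In one step, $w_i$ changes by at most $\beta_i$, and $w_ix_i$ changes by at most $R\beta_i$. So for $s<t$,
$$w_i(s)\norm{x_i(t)-x_i(s)}\leq2R\sum_{u=s}^{t-1}\beta_i(u).$$
By the Cauchy--Schwarz inequality,
$$\Big(\int\norm{x_i(t)-x_i(s)}\,di\Big)^2\leq4R^2N\sum_{u=s}^{t-1}\int\beta_i(u)\,di.$$
Sum over successive swings and use \eqref{beta}.

(ii) Almost surely, $\sum_t\beta_i(t)<\infty$ for almost every $i$. Hence $w_i(t)$ converges, and by Fatou's lemma the limit is positive for almost every $i$. As $\sum_tw_i(t)\norm{\Delta_i(t)}<\infty$, we get $\sum_t\norm{\Delta_i(t)}<\infty$.

(iii) If $\sum_tp_t=\infty$, then $\liminf_tL(t)=0$ by Theorem \ref{T2}. By Fatou's lemma, the pairs whose limit opinions are at a distance in $(0,1)$ form a null set. So distinct points in the support of the limit distribution are at least $1$ apart, and there are finitely many of them.
\end{proof}

It remains to construct the counterexample. It uses the observation of \cite{bht} that a light agent can pull two heavy ones together. As in an example of \cite{ho}, the outer agents travel a short total distance while the middle oscillates forever. The additional device is a pair of sinks, which remove each light agent once it has done its work. The replacements are the agents that, by chance, have not yet updated.

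\begin{proof}[\bf Proof of Theorem \ref{T1}]
If $\gamma=\sup_t\gamma_t<1$, an admissible model is $\kappa$-comparable with $p_t=q(1-\gamma)$ and $\kappa=1/p_t$. Theorem \ref{T3} then gives (b) and (c). Now suppose that $\rho_t=1-\gamma_t$ decreases to $0$. We refute (b) and (c) in the plane, which suffices for all $d\geq2$.

\smallskip\noindent\emph{The population.}
Multiplying $\mu$ by a constant does not change \eqref{mHK}, so we use unnormalized weights. Let $\zeta>0$ be a small rational absolute constant. Since $\rho_t\to0$, we can choose positive rationals $\omega_k$ with
$$\omega_1\leq\frac\zeta2,\qquad\omega_{k+1}\leq\frac{\omega_k}{11},\qquad\omega_k\sum_{t<3/\omega_k}\rho_t\leq2^{-k}\zeta^2.$$
For $m\leq\infty$, the agents are as follows.
$$\begin{array}{l|c|c|c}
&\hbox{initial opinion}&\hbox{weight}&\alpha\hbox{ when updating}\\ \hline
\hbox{the center}&(0,0)&1&0\\
\hbox{two anchors}&(\pm1.5,\,0)&1&\gamma_t\\
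\hbox{two sinks}&(\pm1.08,\,0.96)&1/\zeta&\gamma_t\\
\hbox{light agents }k=1,2,\ldots\ (k\leq m)&((-1)^k0.6,\,0)&\omega_k&0
\end{array}$$
The five heavy agents always update. Each light agent updates with probability $1/2$, independently over agents and times. This model is admissible, and the light agents have total weight at most $\zeta$. Even light agents belong to the right side and odd ones to the left.

Let $z(t)$ be the abscissa of the center. Let $\sigma$ be the first time at which $|z|>0.15$, or an anchor or a sink is more than $\zeta$ from its initial opinion. A light agent is \emph{free} until it updates with a sink among its neighbors, and \emph{captured} afterwards. Let $\eta_t$ be the total weight of the free agents.

\smallskip\noindent\emph{The geometry before time $\sigma$.}
For $t<\sigma$ the following hold, together with their mirror images.
\begin{itemize}
\item The center and the free agents have ordinates in $[-3\zeta,3\zeta]$.
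\item The free even agents have abscissas in $[0.6,0.83]$.
\item The captured even agents are within $6\zeta$ of $(1.08,0.96)$.
\end{itemize}
Suppose this is so at time $t$. For small $\zeta$ we can then read off the neighbors. No two heavy agents are neighbors, the closest pair being an anchor and a sink, at distance about $1.048$. The only heavy neighbor of a captured agent is the sink on its side. A free agent has as heavy neighbors the center, the anchor on its side, and possibly the sink on its side. Light agents on opposite sides are not neighbors. Since $0.28^2+0.96^2=1$, a free even agent is a neighbor of the right sink if its abscissa is at least $0.805$, and is not if its abscissa is at most $0.795$.

An updating light agent that sees a sink lands within $5\zeta$ of it. One that does not lands within $\zeta$ of the midpoint of the center and its anchor. On the right side, its new abscissa is then within $2\zeta$ of $0.75+z(t)/2$, and its new ordinate is at most $3\zeta$ in absolute value. The center averages over itself and the free agents. This proves the three statements by induction.

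\smallskip\noindent\emph{Capture is fast.}
Suppose $t<\sigma$, and let $k$ be the smallest free index. The other free agents weigh at most $\omega_k/10$ in total. So $z$ moves toward the side of $k$ by at least $(0.45-0.1)\omega_k/(1+\zeta)\geq\omega_k/4$. As $|z|\leq0.15$, agent $k$ is the smallest free index for at most $2/\omega_k$ consecutive times before $\sigma$. Summing over the indices up to $k$,
\begin{equation}\label{fast}
\hbox{if $k$ is free at a time $t<\sigma$, then $t<3/\omega_k$.}
\end{equation}
By the choice of the weights, $\sum_{t<\sigma}\rho_t\eta_t\leq\zeta^2$.

\smallskip\noindent\emph{The time $\sigma$ is likely to be infinite.}
An anchor moves by at most $\rho_t\eta_t$ at each time $t<\sigma$, hence by at most $\zeta^2$ in total.

For the sinks, let $Y_t$ be the sum over the captured agents $k$ of $\omega_k$ times the distance from $k$ to its sink. At a time $t<\sigma$, a sink moves by at most $\rho_t\zeta(Y_t+\eta_t)$. An updating captured agent lands within $\zeta(Y_t+2\eta_t)$ of the opinion of its sink at time $t$. Newly captured agents add at most $\eta_t$ to $Y_{t+1}$. So on $\{t<\sigma\}$,
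$$E(Y_{t+1}\,|\,\mathscr{F}_t)\leq\tfrac12Y_t+\zeta^2(2Y_t+3\eta_t)+\eta_t\leq\tfrac34Y_t+2\eta_t.$$
Multiply by $\rho_t$ and sum over $t<\sigma$ up to a finite horizon. Since $Y_0=0$ and $\rho_t$ is nonincreasing, this gives $E\sum_{t<\sigma}\rho_tY_t\leq8\zeta^2$. The expected distance travelled by a sink up to time $\sigma$ is thus at most $9\zeta^3$. It exceeds $\zeta$ with probability at most $9\zeta^2$.

For the center, fix an even $k$, and consider the times $t<\sigma$ at which $k$ is free and $z(t)\geq0.12$. If $k$ updates at such a time, it is either captured or placed at an abscissa above $0.805$. In the latter case its next update before $\sigma$ captures it. So it updates at no more than two of these times, and their expected number is at most $4$. Only free even agents pull $z$ to the right, agent $k$ by at most $\omega_k$ per step. Hence the rightward steps of $z$ from $[0.12,0.15]$ before $\sigma$ have expected sum at most $4\zeta$. An exit above $0.15$ requires this sum to be at least $0.03-\zeta$, so it has probability $O(\zeta)$. The same holds on the left.

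We can therefore fix $\zeta$, independently of $m$ and $(\gamma_t)$, so that $P(\sigma=\infty)\geq3/4$.

\smallskip\noindent\emph{The center oscillates.}
Define deterministic times $t_l$ and indices $k_l$, starting from $t_1=0$. Given $t_l$, choose $k_l$ so large that, with probability at least $1-2^{-l-2}$, some light agent $k\leq k_l$ of the same parity as $l$ does not update before time $t_l$. Then choose an integer $t_{l+1}>\max\{t_l,3/\omega_{k_l}\}$.

With probability at least $1/2$, we have $\sigma=\infty$ and such an agent exists for every $l$ with $k_l\leq m$. By \eqref{fast}, this agent is captured by time $t_{l+1}$. It must first be moved from its initial opinion to an abscissa of absolute value above $0.795$. Hence
$$(-1)^lz(t)\geq0.08\quad\hbox{for some }t\in[t_l,t_{l+1}).$$
For $m=\infty$, the center does not converge on this event. It carries a positive fraction of the weight, so (c) fails.

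For finite $m$ all weights are rational. Replace each agent by a proportional number of equally weighted copies that always update together. This is an admissible model with finitely many agents and the same dynamics. If $m\geq k_l$, then with probability at least $1/2$ it makes at least $l-1$ swings of size $\delta=0.16/(4+2/\zeta)$. As $l$ is arbitrary, (b) fails.
\end{proof}

\section{conclusion}
On a bounded opinion space, the stability of the mixed model is uniform in the population as soon as the expected mobilities of the agents are comparable. This holds however the stubbornness is adapted to the past and however the updates are correlated. In dimension at least two, a cap on stubbornness that tends to $1$ at any rate already allows a fixed fraction of an infinite population to oscillate forever.

Three questions are not settled here. Our constants are exponential in $(R/\epsilon)^2$ and grow much faster in $\kappa$, and we do not know their true order. The time bound in Corollary \ref{C1} is not shown to be sharp. Finally, the counterexample needs a second dimension for its sinks, and we do not know whether Theorem \ref{T1} remains an equivalence on the line.

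\end{document}
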